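# The price of short signatures in computing binary input functions over a CDMA system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of a function of $r$ parity checks of $L$ binary observations over a CDMA system with binary signatures of length $N$. The lower bound of Mohammadi, Gohari and Aghaeinia needs $N\ge r$, and we ask how far this condition can be relaxed. For $N\le r$ and a noiseless channel, we show that the worst-case computational capacity for independent uniform observations is exactly $1/(N(r-N+1))$. The converse covers non-linear codes, and Gaussian noise changes the answer by at most a factor depending on its variance. Capacity is therefore not monotone in $N$: removing one chip from a signature of length $r$ can nearly halve it. In smaller networks part of this loss can be avoided. For fixed noise variance, fixed $0<\theta<1$ and $\epsilon>0$, large $L$ and $N\ge L^\theta$, a block code achieves rate $\Omega(1/(Nr^{1-\theta+\epsilon}))$ for every such function. Conversely, for $r=2N$, independent uniform observations and most parity check matrices, $N^{O(D)}$ users already force a loss of order $D$, for any $D\le N$.

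## I. Introduction

When a receiver wants a function of distributed data, the interference in a multiple access channel can do part of the computation [2], [3]. Mohammadi, Gohari and Aghaeinia [1] studied this when the encoders must pass through a CDMA system, so that each cell-phone multiplies all of its coded bits by one fixed signature. For a function that is constant on the cosets of a parity check matrix with $r$ rows, they use the columns of that matrix as signatures. On a noiseless channel with independent uniform observations, this gives rate $1/N$ for signature length $N\ge r$.

The signature length is a property of the deployed system, whereas $r$ depends on the function. It is therefore natural to ask what happens when $N<r$. At $N=1$ the phones can send the checks one after another, which gives rate $1/r$, just as at $N=r$. One might expect the same rate at every length in between.

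We show that this expectation is false. With no noise and independent uniform observations, the worst-case capacity is
$$\frac{1}{N(r-N+1)},\qquad 1\le N\le r .$$
It equals $1/r$ at the two ends and about $4/r^2$ in the middle. Testing whether the observations form a Hamming codeword is asymptotically a worst case for all $N$ at once.

That example has exponentially many phones, so we also study smaller networks. For $N\geq L^\theta$ we give a block code in which each phone sends $O(r^{1-\theta+\epsilon})$ bits per observation. Its signatures are chosen before the function is known. We also prove that for most matrices a loss remains even when there are far fewer phones than signatures. For polynomial $L$ these two bounds do not meet. Our lower bounds hold for arbitrarily correlated observations, and our upper bounds are for independent uniform ones.

Section II gives the intuition and Section III the model. Section IV develops the tool behind the upper bounds. Section V states the main results and compares them with earlier work. Section VI works out an example, and Section VII contains the remaining proofs.

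## II. Signatures as a Covering of the Syndrome Space

Take seven phones and let the columns of the parity check matrix be the seven non-zero vectors of $\mathbb F_2^3$. Suppose there is no noise and the receiver reduces each chip modulo 2. With $N=3$, one slot of three chips delivers the syndrome. With $N=1$, three slots of one chip do the same.

With $N=2$ there are only three non-zero signatures, so some three phones share one. Their columns span at least a plane, yet the receiver hears these phones through a single adder. Two slots are needed, which is four chips. In general the $2^N-1$ signatures must cover $\mathbb F_2^r$ by subspaces, and one of these has dimension at least $r-N+1$.

This argument has two gaps. First, the channel adds over $\mathbb R$, and a real sum carries more information than its parity. Section IV shows that a large network cannot exploit this. Second, nobody has to share a signature when $L<2^N$. We will then replace the covering argument by a count of low-degree polynomials in the signature bits.

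## III. The Communication Model

We use the model of [1]. Logarithms are to base 2, and $\otimes$ is the Kronecker product.

| Variable | Description |
|---|---|
| $\mathbf o_i\in\mathbb F_2^k$ | Block of $k$ observations of phone $i$ |
| $T_i\in\{0,1\}^n$ | Encoder output of phone $i$, one bit per slot |
| $\mathbf s_i\in\{0,1\}^N$ | Signature of phone $i$ |
| $\mathbf h_i\in\mathbb F_2^r$ | Column $i$ of the parity check matrix $\mathbf H$ |

The $L$ phones observe i.i.d. copies of $O=(O_1,\dots,O_L)\in\mathbb F_2^L$. For each copy the receiver wants $g(\mathbf HO)$. Here $\mathbf H$ is an $r\times L$ matrix of rank $r$, and $g$ is any function on $\mathbb F_2^r$.

*Definition of a code:* A code consists of signatures $\mathbf s_i$, encoders $\mathbf o_i\mapsto T_i$ and a decoder. The decoder sees the real vector
$$Y=\sum_i\mathbf s_i\otimes T_i+Z,$$
where $Z$ is white Gaussian noise of variance $\sigma^2\ge0$. The rate is $k/(nN)$, and $P_e$ is the probability that some function value is decoded incorrectly.

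*Computational capacity:* $C_N$ is the supremum of the rates achievable with $P_e\to0$ and signature length $N$.

Two constants from [1] appear in the lower bounds. The number $c>0$ is the capacity of the binary input channel that adds Gaussian noise of variance $\sigma^2$ and reduces modulo 2. It equals 1 when $\sigma=0$. The number $\mathfrak R\le1$ is the Slepian–Wolf rate of the $r$ bits of $\mathbf HO$ when all are compressed by the same matrix. Its value was determined in [4].

*The uniform setting:* For the upper bounds we assume that the $O_i$ are independent and uniform, so that $\mathfrak R=1$. We also assume that $g$ has no period, meaning that no $u\ne0$ satisfies $g(v+u)=g(v)$ for all $v$. This only says that the function cannot be expressed with fewer checks. It holds, for example, for the Boolean function that tests whether $\mathbf HO=0$.

*Linear schemes:* A linear scheme of block length $\kappa$ and cost $\lambda=\nu/\kappa$ consists of signatures, matrices $A_i\in\mathbb F_2^{\nu\times\kappa}$ and an $\mathbb F_2$-linear map $M$ such that
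$$M(\mathbf s_i\otimes A_ix)=\mathbf h_i\otimes x\qquad\text{for all } i \text{ and all } x\in\mathbb F_2^\kappa. \tag{1}$$
The next claim is the argument of [1] with the matrices $A_i$ inserted.

**Claim 1.** *A linear scheme of cost $\lambda$ gives $C_N\ge c/(N\lambda\mathfrak R)$.*

*Proof.* Every phone applies a common compression matrix $B$ of rate close to $\mathfrak R$. It cuts the result into blocks of length $\kappa$ and applies $A_i$ to each. It then encodes with a common linear code of rate close to $c$.

Modulo 2, each of the $N$ chip positions carries a codeword over the channel defining $c$. This channel is symmetric, so linear codes achieve its capacity and all $N$ codewords can be decoded. By (1) the receiver obtains $\sum_i\mathbf h_i\otimes B\mathbf o_i$, from which it recovers the syndromes. ∎

## IV. Sums with Integer Weights

We show that in any reliable code, real addition simulates addition modulo 2 for all but a bounded number of phones. This remains true when the signals are given integer weights that the channel never produces.

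Fix a code in the uniform setting, and define the independent random variables
$$W_i=(\mathbf s_i\otimes T_i,\ \mathbf h_i\otimes\mathbf o_i)\in\mathbb G:=\mathbb Z^{Nn}\times\mathbb F_2^{rk}.$$
For a $\mathbb G$-valued variable $W$, write $W=(W',W'')$ and $\Delta(W)=H(W''\mid W')$. For a set $J$ of phones, let $W_J=\sum_{i\in J}W_i$. Fix a set $J_0$ of $r$ phones whose columns form a basis.

**Claim 2.** *There is $\eta=\eta(r,P_e)$, tending to zero with $P_e$, such that $\Delta(W_J)\le\eta k$ for every $J$ disjoint from $J_0$.*

*Proof.* Let $\xi$ consist of the channel noise and the observations of the phones outside $J$. Then $Y$ is a function of $W_J'$ and $\xi$. The syndrome at time $t$ is $v_t+z_t$, where $v_t$ is the time-$t$ part of $W_J''$ and $z_t$ is a function of $\xi$. Since $J$ avoids $J_0$, the vector $z_t$ is uniform on $\mathbb F_2^r$.

Given $W_J'$, generate $m$ independent copies of $\xi$ and run the decoder with each. All runs are correct except with probability at most $mP_e$. For fixed $t$, the $m$ values of $z_t$ exhaust $\mathbb F_2^r$ except with probability at most $2^r(1-2^{-r})^m$.

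If both events occur, we know the function $z\mapsto g(v_t+z)$. This determines $v_t$, because $g$ has no period. Let $m\to\infty$ with $mP_e\to0$, apply Fano's inequality to each $v_t$, and sum over $t$. ∎

**Claim 3.** *Suppose $n\le rk$. Let $Q$ be a positive integer and $\delta>0$. All but at most*
$$L_0=r+Q(4Nr/\delta)^2$$
*phones can be declared regular so that the following holds. Let $\widetilde W_1,\widetilde W_2,\dots$ be finitely many independent variables, each distributed as $W_i$ for some regular $i$. Then for all integers $0\le w_u\le Q$,*
$$\Delta\Big(\sum_u w_u\widetilde W_u\Big)\le\Big(\eta+\delta\sum_u w_u\Big)k .$$

*Proof.* We build disjoint sets $J_1,\dots,J_Q$, avoiding $J_0$, one after another. Start $J_v$ empty. As long as some unused phone would raise $H(W_{J_v})$ by more than $\delta k$, add it. If the final size is $m\ge1$, then
$$m\delta k\le H(W_{J_v})\le Nn\log(m+1)+rk\le4Nrk\sqrt m .$$
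Hence $m\le(4Nr/\delta)^2$. Call a phone regular if it lies outside $J_0\cup\dots\cup J_Q$. For regular $i$ and every $v\ge1$, the stopping rule gives
$$I(W_i;W_i+W_{J_v})=H(W_i+W_{J_v})-H(W_{J_v})\le\delta k. \tag{2}$$

Let $\Xi_1,\dots,\Xi_Q$ be independent copies of $W_{J_1},\dots,W_{J_Q}$, independent of the $\widetilde W_u$. Put $\Xi=\sum_v\Xi_v$. The sets $J_v$ are disjoint, so Claim 2 applies to $\Xi$ and gives $H(\Xi)\le H(\Xi')+\eta k$.

Now write
$$w_u\widetilde W_u+\Xi=\sum_{v\le w_u}(\widetilde W_u+\Xi_v)+\sum_{v>w_u}\Xi_v .$$
The summands are conditionally independent given $\widetilde W_u$. Thus (2) implies $I(\widetilde W_u;w_u\widetilde W_u+\Xi)\le w_u\delta k$.

Put $W=\sum_uw_u\widetilde W_u$, and add its terms to $\Xi$ one at a time. The terms added earlier act as independent noise. By data processing, term $u$ therefore raises the entropy by at most $w_u\delta k$, and
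$$H(W+\Xi)\le H(\Xi')+\eta k+\delta k\sum_uw_u .$$
On the other hand,
$$H(W+\Xi)\ge H(W+\Xi\mid W')=H(\Xi')+H(W''+\Xi''\mid W',\Xi')\ge H(\Xi')+\Delta(W).$$
The last step conditions on $\Xi''$. Comparing the two bounds proves the claim. ∎

The next claim turns this into a comparison between a rank over $\mathbb F_2$ and a rank over $\mathbb R$.

**Claim 4.** *In the setting of Claim 3, let $p,b,\ell$ be positive integers with $2^\ell b\le Q$. Assign a vector $w_i\in\{0,\dots,b\}^p$ to each phone in a set $\mathcal I$ of regular phones. Put*
$$\alpha=\operatorname{rank}_{\mathbb F_2}\{w_i\otimes\mathbf h_i\}_{i\in\mathcal I},\qquad \beta=\operatorname{rank}_{\mathbb R}\{w_i\otimes\mathbf s_i\}_{i\in\mathcal I}.$$
*If $\alpha\ge1$, then*
$$\beta\,\frac nk\ \ge\ \frac{\ell}{\ell+\log(\alpha b)}\,\big(\alpha-p\eta-pb2^\ell\delta\alpha\big). \tag{3}$$

*Proof.* Keep only $\alpha$ phones whose vectors $w_i\otimes\mathbf h_i$ are independent over $\mathbb F_2$. This cannot increase $\beta$.

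For $0\le j<\ell$, let $\mathbf o^{(j)}$ be independent copies of these phones' observations, and let $W_i^{(j)}$ be the resulting variables. Define elements of $\mathbb G^p$ by $F_\ell=0$ and
$$F_j=\sum_iw_i\otimes W_i^{(j)}+2F_{j+1}.$$
Doubling annihilates the binary component. Hence $F_j''=\sum_iw_i\otimes\mathbf h_i\otimes\mathbf o_i^{(j)}$, which determines $\mathbf o^{(j)}$.

Each of the $p$ coordinates of $F_j$ is a sum covered by Claim 3, with total weight at most $\alpha b2^\ell$. So $H(\mathbf o^{(j)}\mid F_j')\le\gamma k$, where $\gamma=p(\eta+\delta\alpha b2^\ell)$.

Doubling is injective on the integer component, so $H(F_j'\mid\mathbf o^{(j)})=H(F_{j+1}')$. Therefore
$$H(F_j')=I(\mathbf o^{(j)};F_j')+H(F_{j+1}')\ge(\alpha-\gamma)k+H(F_{j+1}').$$
It follows that $H(F_0')\ge\ell(\alpha-\gamma)k$.

In each of the $n$ slots, $F_0'$ lies in the real span of the vectors $w_i\otimes\mathbf s_i$. It is thus determined by $\beta$ fixed coordinates, each a non-negative integer below $\alpha b2^\ell$. So $H(F_0')\le\beta n(\ell+\log(\alpha b))$, and (3) follows. ∎

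## V. Main Results

The proofs of the theorems are in Section VII. The upper bounds hold for all codes and every $\sigma\ge0$.

**Theorem 1.** *Let $1\le N\le r$.*

*(i) For every $\mathbf H$, every $g$ and every distribution of the observations,*
$$C_N\ge\frac{c}{N(r-N+1)\,\mathfrak R}.$$

*(ii) Let $\mathbf H$ be the parity check matrix of the Hamming code of length $2^r-1$. In the uniform setting, as $r\to\infty$ and uniformly in $N$,*
$$C_N\le\frac{1+O(\log r/r)}{N(r-N+1)}.$$

*(iii) For every $r$ and $\epsilon>0$ there is an $m$ with the following property. If every non-zero vector occurs at least $m$ times among the columns of $\mathbf H$, then in the uniform setting*
$$C_N\le\frac{1+\epsilon}{N(r-N+1)}.$$

Thus, in the noiseless uniform setting, the infimum of $C_N$ over all networks with $r$ checks is exactly $1/(N(r-N+1))$. With noise it lies between $c$ times this value and the value itself.

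The next theorem shows that one can do polynomially better when the number of phones is limited.

**Theorem 2.** *Let $q,d,e$ be positive integers with $e<d$, $L\le q^d$ and $N\ge\binom deq^e$. There is one set of signatures with which, for every $\mathbf H$, every $g$ and every distribution of the observations,*
$$C_N\ge\frac{c}{2\binom de\,N\,r^{1-e/d}\,\mathfrak R}.$$
*In particular, fix $0<\theta<1$ and $\epsilon>0$. For $L$ large enough and $N\ge L^\theta$, we have $C_N=\Omega_{\theta,\epsilon}\big(c/(Nr^{1-\theta+\epsilon}\mathfrak R)\big)$.*

The last theorem limits such improvements, whatever signatures are used.

**Theorem 3.** *Let $1\le D\le N$, $r\ge N+4$, $P=\sum_{j\le D}\binom Nj$ and $L\ge(rP)^{16}$. All but a fraction $2^{r+1-L}$ of the $r\times L$ binary matrices have rank $r$ and satisfy, in the uniform setting,*
$$C_N\le\frac{8}{(D+1)(r-N-3)}.$$

### A. Comparison with earlier work

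At $N=r$, Theorem 1(i) is the rate of [1]. For $N<r$, the results of [1] and [3] can be applied by time sharing. Sending one check per slot has cost $r$. Sending all the data over $N$ orthogonal signatures has cost $\lceil L/N\rceil$. If $N=L^\theta$ and $r=L^{\theta'}$ with $0<\theta,\theta'<1$, the cost in Theorem 2 is polynomially smaller than both.

This gain requires block coding. A linear scheme with $\kappa=1$ and $\nu$ slots is described by $L(N+\nu)+rN\nu$ bits, and it determines $\mathbf H$ through (1). Hence all but a fraction $2^{-L}$ of the matrices require
$$\nu\ge\frac{r-N-1}{1+rN/L} \tag{4}$$
from such schemes. The block length used in Theorem 2 can be exponential in $q$.

The code of Theorem 2 is a transposed relative of coded caching [8]. It is closest to the multi-access scheme of [9], in which users correspond to $d$-subsets of caches, and to the retrieval of linear functions in [10]. Those schemes deliver data to users with side information. Here the phones have no side information, and the same combinatorial structure is used to emulate long signatures by short ones. The saving from many parallel instances is similar in spirit to [15].

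Converses beyond the cut-set bound are known for computation over an erasure channel [6] and for typical pairs of functions and channels [5]. Over-the-air computation with generic multi-antenna channels is studied in [7]. In those works the channel is given, whereas our converses must hold for every choice of signatures. We know of no earlier result that determines the loss caused by a fixed signature length.

Several ingredients of Section IV have precedents. Resampling the other users, as in Claim 2, is in the spirit of Han and Kobayashi [11]. The fact that entropy increments decrease along independent sums is due to Kaimanovich and Vershik [12]. Green, Manners and Tao [13] use doubling to relate entropies over $\mathbb Z$ and modulo 2. Linear structure is extracted from protocols with many players, by Fourier methods, in [14].

## VI. Example

Let $r=2N$ be large, fix $\sigma$, and work in the uniform setting. We count chips per observation, that is, $1/C_N$. With signatures of length $1$ or $2N$, at most $2N/c$ chips suffice for every $\mathbf H$. With signatures of length $N$ we obtain the following.

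| Number of phones | Matrices | Chips per observation |
|---|---|---|
| $L=\lfloor N/d\rfloor^d$, with $d\ge2$ fixed | all | $O_d(N^{2-1/d}/c)$ |
| $L\ge(N+1)^{16(D+2)}$, with $1\le D\le N$ | almost all | at least $(D+1)(N-3)/8$ |
| $L\ge2^{\gamma N}$, with $\gamma>0$ fixed | almost all | $\Theta_{\gamma,\sigma}(N^2)$ |

The first row is Theorem 2 with $e=1$. By (4), schemes with $\kappa=1$ need order $N^2$ chips there for almost all $\mathbf H$. The second row is Theorem 3, since $rP\le(N+1)^{D+2}$. The third combines Theorem 1(i) with Theorem 3, taking $D$ to be a small multiple of $N$.

The third row shows that the quadratic cost is not caused only by shared signatures. It persists with $2^{N/100}$ phones and $2^N$ signatures to choose from. We have not determined the order of growth when $L$ is a fixed power of $N$.

## VII. Proofs

### Proof of Theorem 1

(I) *The lower bound.* Identify $\mathbb F_2^N$ with the field of $2^N$ elements, and take $\kappa=N$. Let $\mathbf t_i$ consist of the first $N$ entries of $\mathbf h_i$. Put $\mathbf s_i=\mathbf t_i$ if $\mathbf t_i\ne0$, and let $\mathbf s_i$ be any non-zero vector otherwise.

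Given a block $x$, phone $i$ first sends $x$ if $\mathbf t_i\neq0$, and the zero block otherwise. After spreading, this is $\mathbf t_i\otimes x$.

For each $j>N$, it then sends the field element $\mathbf h_i[j]\,\mathbf s_i^{-1}x$. The receiver applies the linear map $\mathbf s\otimes y\mapsto\mathbf sy$ given by field multiplication, and obtains $\mathbf h_i[j]\,x$. So (1) holds with cost $r-N+1$, and Claim 1 gives (i).

(II) *The upper bounds.* Codes with $n>rk$ already satisfy the bounds, so assume $n\le rk$. Choose $\ell\geq1$ and $0<\zeta<1$. Apply Claim 3 with $Q=2^\ell$ and $\delta=\zeta2^{-\ell}$, taking $P_e$ small enough that $\eta+\zeta<1$. We use Claim 4 with $p=b=1$ and all $w_i=1$.

A regular phone with $\mathbf h_i\ne0$ has $\mathbf s_i\ne0$. Otherwise that phone alone would give $\alpha=1$ and $\beta=0$, contradicting (3).

Let $\mathcal V$ be the set of non-zero columns of regular phones, and suppose that
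$$|\mathcal V|>(2^N-1)(2^{r-N}-1). \tag{5}$$
Then some signature is shared by regular phones having at least $2^{r-N}$ distinct non-zero columns. For these phones, $\beta=1$ and $r-N+1\le\alpha\le r$. So (3) gives
$$\frac nk\ge\frac{\ell}{\ell+\log r}\,(1-\eta-\zeta)(r-N+1). \tag{6}$$
Recall that $\eta\to0$ along a reliable sequence of codes.

For (iii), take $\ell$ large, $\zeta$ small and $m>L_0$. Then $|\mathcal V|=2^r-1$, so (5) holds and (6) gives the result.

For (ii), take $\ell=\lfloor r/8\rfloor$ and $\zeta=1/r$. For large $r$,
$$L_0\le r+16r^62^{3r/8}<2^{1+r/2}-2\le2^N+2^{r-N}-2 .$$
Since $|\mathcal V|\ge2^r-1-L_0$, condition (5) holds again, and (6) gives the result. ∎

### Proof of Theorem 2

(I) *The signatures.* Label the phones by distinct vectors $\mathbf a\in[1:q]^d$, and put $\mathbf h_{\mathbf a}=0$ for unused labels. Use one chip for each pair $(J,\mathbf b)$, where $J\subset[1:d]$ has size $e$ and $\mathbf b\in[1:q]^J$. Any remaining chips are idle.

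The signature of phone $\mathbf a$ is 1 exactly on the chips $(J,\mathbf a_J)$. Whatever this phone sends thus appears on chip $(J,\mathbf a_J)$ and on no other chip with the same $J$. The receiver can process each chip differently. So in (1) we may apply to a transmitted block any linear map that depends on $\mathbf a$ only through one $\mathbf a_J$, and add such results.

(II) *An identity.* Let $\mathcal E$ be the $\mathbb F_2$-space whose basis is the set of subsets of $[1:q]$. Let $\mathcal E_t$ be the span of the subsets of size $t$.

The map $\mathsf u_a$ inserts $a$ into a subset, and gives zero if $a$ is present. The map $\mathsf d_a$ deletes $a$, and gives zero if $a$ is absent. For $a\ne b$, the maps $\mathsf u_a$ and $\mathsf d_b$ commute. For $a=b$, their two products are complementary projections. Hence, over $\mathbb F_2$,
$$\mathsf d_b\mathsf u_a+\mathsf u_a\mathsf d_b=\mathbf 1\{a=b\}\,\mathrm{Id}. \tag{7}$$

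Fix a phone $\mathbf a$. For $K\subset[1:d]$, let $\mathsf U_K$ act on $\mathcal E^{\otimes d}$ as $\mathsf u_{a_l}$ in each factor $l\in K$ and as the identity elsewhere. For $j\in[1:r]$, define
$$\mathsf D_j=\sum_{\mathbf b\in[1:q]^d}\mathbf h_{\mathbf b}[j]\;\mathsf d_{b_1}\otimes\dots\otimes\mathsf d_{b_d}.$$
This map does not depend on $\mathbf a$. Take the tensor product of (7) over the $d$ factors, multiply by $\mathbf h_{\mathbf b}[j]$, and sum over $\mathbf b$. The result is
$$\mathbf h_{\mathbf a}[j]\,\mathrm{Id}=\sum_{K\subset[1:d]}\mathsf U_K\,\mathsf D_j\,\mathsf U_{K^c}. \tag{8}$$

(III) *The scheme.* A data block is a vector $x\in\mathcal E_t^{\otimes d}$, so $\kappa=\binom qt^d$. For each $K$, fix a set $J(K)$ of size $e$ that contains $K$ if $|K|<e$, and is contained in $K$ otherwise. For every $J$ of size $e$ and every $j\in[1:r]$, the phone sends
$$y_J=\mathsf U_{J^c}\,x,\qquad z_{J,j}=\sum_{K:\ |K|\ge e,\ J(K)=J}\mathsf U_{K\setminus J}\,\mathsf D_j\,\mathsf U_{K^c}\,x .$$
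By (8),
$$\mathbf h_{\mathbf a}[j]\,x=\sum_{|K|<e}\big(\mathsf U_K\mathsf D_j\mathsf U_{J(K)\setminus K}\big)\,y_{J(K)}+\sum_{|J|=e}\mathsf U_J\,z_{J,j}.$$
Each map applied to a transmitted block here depends on $\mathbf a$ through only one $\mathbf a_J$. By (I), we have a linear scheme.

(IV) *The cost.* Put $\rho=r^{1/d}$ and $t=\lfloor(q+1)/(\rho+1)\rfloor$. Then
$$\frac{\dim\mathcal E_{t+1}}{\dim\mathcal E_t}=\frac{q-t}{t+1}\le\rho,\qquad \frac{\dim\mathcal E_{t-1}}{\dim\mathcal E_t}=\frac{t}{q-t+1}\le\frac1\rho ,$$
where $\mathcal E_{-1}=\mathcal E_{q+1}=0$.

The vector $y_J$ has $d-e$ tensor factors in $\mathcal E_{t+1}$ and the rest in $\mathcal E_t$. The vector $z_{J,j}$ has $e$ factors in $\mathcal E_{t-1}$ and the rest in $\mathcal E_t$. The cost is therefore at most
$$\binom de\big(\rho^{d-e}+r\rho^{-e}\big)=2\binom de\,r^{1-e/d},$$
and Claim 1 applies.

For the last statement, choose $e,d$ with $\theta-\epsilon<e/d<\theta$, and let $q=\lceil L^{1/d}\rceil$. Then $\binom deq^e\le L^\theta$ for large $L$. ∎

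### Proof of Theorem 3

Put $\tau=r-N-3\geq1$. Given signatures, let $\mu_i\in\{0,1\}^P$ list the values at $\mathbf s_i$ of all multilinear monomials of degree at most $D$, including the constant.

For a non-empty set $\mathcal I$ of phones, let $\Lambda(\mathcal I)$ be the lattice generated by the $\mu_i$ with $i\in\mathcal I$. Let $p(\mathcal I)\ge1$ be its rank, and write $\bar\mu_i$ for the class of $\mu_i$ in $\Lambda/2\Lambda$. Let $\alpha(\mathcal I)$ be the dimension of
$$\mathcal U(\mathcal I)=\operatorname{span}\{\bar\mu_i\otimes\mathbf h_i:i\in\mathcal I\}\subset(\Lambda/2\Lambda)\otimes\mathbb F_2^r .$$

(I) *Most matrices give a large binary rank.* Call $\mathbf H$ good if the following holds for all signatures: every set $\mathcal I_1$ omitting at most $L/r$ phones has a non-empty subset $\mathcal I$ with $\alpha(\mathcal I)\ge\tau p(\mathcal I)$. We show that a matrix that is not good can be described by $(r-1)L$ bits.

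Take signatures and a set $\mathcal I_1$ for which the condition fails. Given a non-empty $\mathcal I_j$, with lattice $\Lambda_j$ and space $\mathcal U_j$, define for $i\in\mathcal I_j$
$$\mathcal A_{ij}=\{\mathbf h\in\mathbb F_2^r:\bar\mu_i\otimes\mathbf h\in\mathcal U_j\}.$$
This is a subspace containing $\mathbf h_i$. Let $\mathcal I_{j+1}=\{i\in\mathcal I_j:\dim\mathcal A_{ij}\ge\tau\}$.

The classes $\bar\mu_i$ with $i\in\mathcal I_{j+1}$ cannot span $\Lambda_j/2\Lambda_j$. If they did, a basis chosen among them would give $\dim\mathcal U_j\ge\tau p(\mathcal I_j)$. Thus $\Lambda_{j+1}$ is a proper sublattice of $\Lambda_j$.

A lattice of rank $p$ generated by vectors in $\{0,1\}^P$ has covolume between $1$ and $P^{p/2}$. Passing to a proper sublattice of the same rank at least doubles the covolume. So each rank occurs at most $1+\frac P2\log P\le P^2$ times, and $\mathcal I_j$ becomes empty after at most $P^3$ steps.

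Now record the following, padding each item to its stated length.

1. The signatures: $NL$ bits.
2. The set $\mathcal I_1$ and the columns outside it: $2L$ bits.
3. The spaces $\mathcal U_j$, using a basis fixed in advance for each lattice: $P^3(Pr)^2\le L$ bits.
4. For each $i\in\mathcal I_1$, the position of $\mathbf h_i$ in $\mathcal A_{ij}$, where $j$ is the last index with $i\in\mathcal I_j$: $(\tau-1)L$ bits in all.

The first three items determine all the $\mathcal I_j$ and $\mathcal A_{ij}$ recursively. The fourth then determines $\mathbf H$. The total is at most $(N+\tau+2)L=(r-1)L$ bits.

So at most a fraction $2^{-L}$ of the matrices are not good. At most a fraction $2^{r-L}$ have rank below $r$. From now on, let $\mathbf H$ be good and of rank $r$.

(II) *Choice of weights.* Fix signatures and a non-empty $\mathcal I$. Write $\Lambda=\Lambda(\mathcal I)$, $p=p(\mathcal I)$ and $\Lambda^*=\operatorname{Hom}(\Lambda,\mathbb Z)$.

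Choose $p$ coordinate functionals $\psi_1,\dots,\psi_p$ that are linearly independent on $\Lambda$. The lattice $\Lambda^*$ is generated by those of its elements that have the form $\sum_u\theta_u\psi_u$ with $0\le\theta_u\le1$. Each such element maps every $\mu_i$, $i\in\mathcal I$, into $\{0,\dots,p\}$.

Among these generators choose $\phi_1,\dots,\phi_p$ forming a basis of $\Lambda^*/2\Lambda^*$, and put
$$w_i=(\phi_1(\mu_i),\dots,\phi_p(\mu_i)).$$
Since $\Lambda^*/2\Lambda^*$ is dual to $\Lambda/2\Lambda$, the vector $w_i$ modulo 2 gives the coordinates of $\bar\mu_i$ in a basis. Hence the number $\alpha$ of Claim 4 equals $\alpha(\mathcal I)$.

(III) *The real rank is small.* Let $p_j$ be the dimension of the space of real polynomials of degree at most $j$, viewed as functions on $\{\mathbf s_i:i\in\mathcal I\}$. Then $p_D=p$. Each entry of $w_i\otimes\mathbf s_i$ is a polynomial of degree at most $D+1$ in $\mathbf s_i$, so $\beta\le p_{D+1}$.

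We bound $p_{D+1}$ by the classical standard monomial argument. Order the subsets $A\subset[1:N]$ first by size and then by $\sum_{a\in A}2^a$. Call $A$ standard if, on these points, its monomial is not a linear combination of earlier monomials.

Multiplying such a linear relation by a new variable, and using $s_a^2=s_a$, shows that every superset of a non-standard set is non-standard. Let $f_j$ count the standard sets of size $j$. Then $p_j=f_0+\dots+f_j$, and double counting gives $(D+1)f_{D+1}\le(N-D)f_D$. Therefore
$$\beta\le p_{D+1}\le p+\frac{N-D}{D+1}\,p=\frac{N+1}{D+1}\,p. \tag{9}$$

(IV) *Conclusion.* Consider a code with $\eta\le1/8$. If $n>rk$, its rate is below $1/(Nr)$ and the bound holds. Otherwise put $K=rP\ge10$, and apply Claim 3 with
$$\ell=\lceil\log K\rceil,\qquad Q=2K^2,\qquad \delta=\frac1{16K^3}.$$
Since $Nr\le K$, we have $L_0\le r+2^{13}K^{10}\le K^{15}\le L/r$.

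As $\mathbf H$ is good, there is a set $\mathcal I$ of regular phones with $\alpha\ge\tau p$. Apply Claim 4 with the weights of (II) and $b=p$. We have
$$2^\ell b\le Q,\qquad \alpha b\le K^2,\qquad p\eta\le\frac\alpha8,\qquad pb2^\ell\delta\le\frac18 .$$
So (3) gives $\beta n/k\ge\alpha/4\ge\tau p/4$. Together with (9), this yields
$$\frac{k}{nN}\le\frac{4(N+1)}{N(D+1)\tau}\le\frac{8}{(D+1)(r-N-3)}.\qquad∎$$
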